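# The value of a full-field sample for learning nonlinear parameter-to-observable maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter-to-observable (PtO) map can be learned end-to-end from values of the observable, or from full solution fields. Linear theory predicts different convergence rates for the two approaches, whereas nonlinear experiments separate them only by constant factors. This paper determines their exact relative data efficiency for nonlinear translation-equivariant operators with infinite-dimensional inputs. The ratio of the optimal sample sizes converges to the exponential of a Rényi entropy of the power spectrum of the linear quantity of interest. For random-phase inputs, this holds for both Bayes and minimax risk, and uniformly in the noise level down to exact data. For Gaussian inputs, it holds for Bayes risk with noisy data. The limit is finite for smooth observables. Moreover, once the nonlinearity is non-polynomial, full-field data never improve the algebraic rate of the Bayes risk.

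## 1. Introduction

Operator learning provides surrogates for maps between function spaces, but many applications need only a scalar quantity of interest (QoI) of the output. The resulting PtO map can be trained on values of the QoI, which is *end-to-end* (EE) learning, or on whole output functions, which is *full-field* (FF) learning. Fields cost more to measure and to store. To choose between the two approaches, one needs to know how many scalar samples a field replaces.

Huang, Nelsen, and Trautner [13] introduced this comparison. For linear operators that are diagonal in a known basis, their upper bounds give FF learning a faster rate whenever the QoI is smooth. Their experiments with nonlinear operators and exact data instead show gains by constant factors. They leave lower bounds and a nonlinear theory open.

The present paper addresses both questions. A linear operator on the torus is diagonal in the Fourier basis exactly when it commutes with translations. We keep this symmetry and drop linearity. Let $q$ be a linear QoI of unit norm, and let $N_{\rm EE}(\varepsilon)$ and $N_{\rm FF}(\varepsilon)$ be the sample sizes that the best possible algorithms need to reach squared error $\varepsilon$. The main result is

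$$
\lim_{\varepsilon\to0}\frac{N_{\rm EE}(\varepsilon)}{N_{\rm FF}(\varepsilon)}
=\Bigl(\sum_{k\in\mathbb Z^d}|\hat q_k|^{2\theta}\Bigr)^{1/(1-\theta)},
\qquad \theta=\frac d{2\alpha}\Bigl(1-\frac1M\Bigr).
\tag{1.1}
$$

Here $\alpha$ measures the smoothness of the inputs and $M\le\infty$ is the degree of the nonlinearity. The limit does not depend on the noise level or on any other feature of the nonlinearity.

### 1.1. Contributions

- **(C1)** We prove (1.1) for optimal estimators, with lower bounds that are sharp in the leading constant (Theorem 3.1).
- **(C2)** We find the optimal Bayes rates of both approaches for QoIs with power law decay, including those for which (1.1) is infinite. The exponents differ only when the operator is polynomial and the QoI is rough (Theorem 3.2).
- **(C3)** We prove a Weyl law in infinite dimensions: the eigenvalues attached to each output frequency have the same regularly varying counting function, asymptotically (Theorem 3.4).

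### 1.2. Related work

The closest work is [13], whose FF analysis builds on [7]. Minimax theory for nonlinear operators concerns the error in the whole output [1, 4, 12]. The paper [11] estimates functionals from partially observed fields, and [5] compares joint and separate kriging of several outputs.

The statistical gain from group invariance is quantified in [2, 15, 22] by counting invariant eigenfunctions on finite-dimensional domains. Those papers compare models with and without the symmetry on the same data. Here both learners know the symmetry, and the data differ. Spectra of polynomial kernels with power law inputs are obtained by lattice point counting in [19, 24]. We need counts at a fixed total frequency, for unbounded degree, and with relative error $o(1)$.

The self-consistent learning curve in Proposition 3.6 is due to Sollich [21]. Rigorous results of this type appear in [6, 17], and the use of hypercontractivity follows [16]. The bounds in [17] deteriorate when the ridge and the spectral tail both vanish, as they do here for exact data. We therefore include a proof by the standard leave-one-out method. The lower bound in its Gaussian case is that of [18]. The passage from Bayes to minimax risk follows [9, 20]. Power sums like (1.1) also arise, by a similar scaling mechanism, in high-resolution quantization [25].

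### 1.3. Notation

Let $e_k(x)=e^{2\pi\mathrm ik\cdot x}$ on $\mathbb T^d$, let $T_xu=u(\cdot+x)$, and let $J=\mathbb Z^d\setminus\{0\}$. For a finite multiset $\nu$ of elements of $J$ with multiplicities $\nu_j$, write

$$|\nu|=\sum_j\nu_j,\qquad k(\nu)=\sum_j\nu_j\,j,\qquad \nu!=\prod_j\nu_j!,\qquad b^\nu=\prod_jb_j^{\nu_j}.$$

The symbol $\sim$ means that the ratio tends to one. The constants $c,C>0$ may change between lines.

A function $g$ is regularly varying at zero with index $\rho$ if $g(x\tau)/g(\tau)\to x^\rho$ as $\tau\to0$ for all $x>0$. Potter's bound [3] then gives $g(x\tau)/g(\tau)\le(1+\delta)\max(x^{\rho+\delta},x^{\rho-\delta})$ for each $\delta>0$, once $\tau$ and $x\tau$ are small enough.

### 1.4. Outline

Section 2 defines the learning problem. Section 3 states and discusses the results, and Section 4 concludes. Appendices A–C contain the proofs.

## 2. Nonlinear translation-equivariant operators

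### 2.1. Setup

The inputs are stationary random fields

$$u=\sum_{j\in J}\sqrt{b_j}\,z_je_j,\qquad z_{-j}=\bar z_j,\qquad b_j=b_{-j}>0,\qquad\sum_jb_j=1,$$

where the $z_j$ are otherwise independent. We consider two models.

- **(P)** *(random phases)* Each $z_j$ is uniform on the unit circle. The index $\nu$ ranges over multisets containing no pair $\{j,-j\}$, and $\chi_\nu(u)=z^\nu$.
- **(G)** *(Gaussian inputs)* Each $z_j$ is a standard complex Gaussian. The index $\nu$ ranges over all multisets, and $\chi_\nu(u)={:}z^\nu{:}/\sqrt{\nu!}$ is the normalized Wick product [14].

In both models, $\{\chi_\nu\}$ is an orthonormal basis of the square-integrable functions of $u$, and $\chi_\nu(T_xu)=e_{k(\nu)}(x)\chi_\nu(u)$. Hence the square-integrable real operators that commute with translations are exactly the series

$$\Psi(u)=\sum_\nu f_\nu\,\chi_\nu(u)\,e_{k(\nu)},\qquad f_{-\nu}=\bar f_\nu,\qquad f\in\ell^2.\tag{2.1}$$

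The terms with $|\nu|=1$ form a diagonal linear operator, as in [13].

The size of the coefficients is set by a power series $\kappa(t)=\sum_m\kappa_mt^m$ with $\kappa_m\ge0$ and $\kappa(1)=1$. A *word* is a sequence of independent letters from $J$ with law $b$. It *produces* the multiset of its letters, after deletion of opposite pairs in model (P). Let $P_m(\nu)$ be the probability that a word of length $m$ produces $\nu$, and define

$$\lambda_\nu=\sum_m\kappa_mP_m(\nu).$$

These weights sum to one. They define a prior and a deterministic class.

- Under the **prior**, the $f_\nu$ are centered and jointly Gaussian with $\mathbb Ef_\nu\bar f_{\nu'}=\lambda_\nu\mathbb 1_{\nu=\nu'}$.
- The Besov-type **class** $\mathcal C$ consists of the operators (2.1) with

$$\sum_{k(\nu)=k,\ \lambda_\nu\le\tau}|f_\nu|^2\le\sum_{k(\nu)=k,\ \lambda_\nu\le\tau}\lambda_\nu\qquad\text{for all }k\in\mathbb Z^d,\ \tau\ge0.\tag{2.2}$$

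The PtO map is $u\mapsto\langle q,\Psi(u)\rangle$ for a known real $q$ with $\|q\|_{L^2}=1$. Its power spectrum $w_k=|\hat q_k|^2$ is a probability distribution on $\mathbb Z^d$. Given i.i.d. inputs $u_1,\dots,u_N$ and independent white noises $\xi_i$, the two data models are

$$\text{(FF)}\quad Y_i=\Psi(u_i)+\gamma\xi_i,\qquad\qquad\text{(EE)}\quad y_i=\langle q,Y_i\rangle .$$

The risk of an estimator $\hat g$ is $\mathbb E|\langle q,\Psi(u)\rangle-\hat g(u)|^2$ at a fresh input $u$. The *Bayes risk* is the infimum, over all estimators, of its average under the prior. The *minimax risk* is the infimum of its supremum over $\mathcal C$. For either notion, $N_{\rm EE}(\varepsilon)$ and $N_{\rm FF}(\varepsilon)$ are the smallest sample sizes with risk at most $\varepsilon$.

### 2.2. Assumptions

**Assumption 2.1** (data, nonlinearity, and QoI). The following hold throughout.

- **(A1)** *(input decay)* $b_j=c_b|j|^{-2\alpha}(1+O(|j|^{-1}))$ with $\theta_\infty:=d/(2\alpha)\in(0,1)$.
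- **(A2)** *(nonlinearity)* The degree of $\kappa$ is $M\in\{3,4,\dots,\infty\}$, and $\kappa_m\le Ce^{-cm^\beta}$ for some $\beta\in(\theta_\infty,1]$.
- **(A3)** *(QoI regularity)* $q\in H^{s_0}(\mathbb T^d)$ for some $s_0>0$.
- **(A4)** *(noise)* In model (P), $\gamma\in[0,1]$. In model (G), $\gamma\in(0,1]$ is fixed and $\kappa$ is entire.

We write $\theta=\theta_\infty(1-1/M)$. Condition (A1) includes Matérn spectra. Degree two is excluded because, in model (P), a quadratic operator has constant spatial mean.

**Remark 2.2** (Fourier neural operators). In model (P), expanding $\kappa$ gives

$$\mathbb E\,\Psi(u)(x)\,\Psi(u')(x')=\kappa(\langle T_xu,T_{x'}u'\rangle).$$

This is the covariance of an infinitely wide Fourier neural operator with one hidden layer and white noise convolution kernels; compare [8]. The $\kappa_m$ are then the squared Hermite coefficients of the normalized activation. They decay at least geometrically for the GELU, error function, and cosine activations, so (A2) holds with $M=\infty$.

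## 3. Statistical theory for nonlinear PtO maps

### 3.1. Main results

Let $H_\theta(w)=(1-\theta)^{-1}\log\sum_kw_k^\theta$ be the Rényi entropy of order $\theta$.

**Theorem 3.1** (value of a full-field sample). *Suppose that either $\sum_kw_k^{\theta'}<\infty$ for some $\theta'\in(0,\theta)$, or $\sum_kw_k^\theta=\infty$. Then the Bayes sample sizes satisfy*

$$\lim_{\varepsilon\to0}\frac{N_{\rm EE}(\varepsilon)}{N_{\rm FF}(\varepsilon)}=\exp H_\theta(w)\in[1,\infty].$$

*In model (P), the minimax sample sizes have the same limiting ratio, and both limits are uniform over $\gamma\in[0,1]$.*

The hypothesis excludes only the case in which $\theta$ is the smallest exponent with a finite sum. In that case the proof still gives $\exp H_\theta(w)$ as a lower bound. The next theorem describes how fast the ratio can diverge.

**Theorem 3.2** (optimal rates). *The Bayes sample sizes satisfy*

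$$N_{\rm FF}(\varepsilon)=(\gamma^2+\varepsilon)\,\varepsilon^{-\frac1{1-\theta}+o(1)},\qquad N_{\rm EE}(\varepsilon)=(\gamma^2+\varepsilon)\,\varepsilon^{-\frac1{1-\theta_{\rm EE}}+o(1)}$$

*in each of the following cases.*

1. *If $M=\infty$, then $\theta_{\rm EE}=\theta$ for every $q$.*
2. *If $M<\infty$ and $w_k\asymp(1+|k|)^{-2r-d}$ with $r>0$, then*

$$\theta_{\rm EE}=\max\Bigl(\theta,\ \frac{dM}{2\alpha M+2r+d}\Bigr).$$

### 3.2. Discussion

The theorems give two insights.

- **(I1)** *(smooth QoIs give constant factors)* For smooth $q$, a field is worth a fixed number of scalar samples. At high accuracy, fields are the cheaper data if one costs less than $\exp H_\theta(w)$ scalar measurements, and the more expensive data if it costs more.
- **(I2)** *(algebraic gains require finite degree)* For power law QoIs, FF learning has the better exponent if and only if $M<\infty$ and $r<\alpha M/(M-1)-d/2$. The gap $\theta_{\rm EE}-\theta$ is at most $\theta_\infty/M$.

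Formally setting $M=d=1$ and $\gamma>0$ gives the risks $N^{-1}$ for FF and $N^{-1+1/(2\alpha+2r+1)}$ for EE. These are the rates in [13, Subsection 4.3.2] for $r>0$, once the prior decay there is absorbed into $b$. The linear case is exceptional because each output mode then has one unknown coefficient. A nonlinear operator has infinitely many in each mode.

**Remark 3.3** (examples of QoIs).

- *(spatial mean and single modes)* The limit is $1$ for the spatial mean and $2$ for $q=\sqrt2\cos(2\pi k\cdot x)$.
- *(mean over half of the circle)* For $d=1$, $\alpha=3/4$, and $M=\infty$, the limit is $\bigl(2^{-2/3}+\sum_{k\text{ odd}}(2/\pi^2k^2)^{2/3}\bigr)^3\approx9.6$.
- *(local sensor)* Let $q=h^{-d/2}g(\cdot/h)$ for a smooth bump $g$ of unit norm. As $h\to0$, the limit is asymptotic to $h^{-d}(\int|\hat g|^{2\theta})^{1/(1-\theta)}$. This is proportional to the number of sensors needed to cover the domain.
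- *(point values of a smoothed output)* When $\gamma=0$, an injective Fourier multiplier applied after $\Psi$ can be absorbed into $q$. This covers point values of $(1-\Delta)^{-1}\Psi(u)$ for $d\le3$.

### 3.3. Spectral asymptotics and learning curves

The proofs rest on two results. For a nonnegative summable *profile* $\mu=(\mu_\nu)$, define

$$n_\mu(\tau)=\#\{\nu:\mu_\nu\ge\tau\},\qquad S_\mu(\tau)=\sum_\nu\frac{\mu_\nu\tau}{\mu_\nu+\tau}=\tau\int_0^\infty\frac{n_\mu(\tau x)}{(1+x)^2}\,dx.\tag{3.1}$$

Let $\lambda^k_\nu=\lambda_\nu\mathbb 1_{k(\nu)=k}$, and write $n_k$ and $S_k$ for the functions attached to $\lambda^k$.

**Theorem 3.4** (Weyl law at fixed output frequency). *For every $k\in\mathbb Z^d$ and $x>0$,*

$$n_k(x\tau)/n_0(\tau)\to x^{-\theta}\quad\text{as }\tau\to0.\tag{3.2}$$

*Moreover, for every $\delta>0$, all $k$, and all $\tau\in(0,1]$,*

$$n_k(\tau)\le C_\delta\min(1+|k|,\tau^{-1})^\delta\,(1+n_0(\tau)).\tag{3.3}$$

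Next, let $\phi(u)=(\sqrt{\mu_\nu}\chi_\nu(u))_\nu\in\ell^2$ and define

$$v_N(u)=\inf_{a\in\mathbb C^N}\Bigl\{\Bigl\|\phi(u)-\sum_{i=1}^Na_i\phi(u_i)\Bigr\|^2+\gamma^2|a|^2\Bigr\},\qquad\ell_N(\mu)=\mathbb E\,v_N(u).\tag{3.4}$$

This is the Bayes risk of scalar regression for a real or circular Gaussian series with coefficient variances $\mu_\nu$. It is nondecreasing in $\mu$ and $\gamma$, nonincreasing in $N$, and continuous as $\gamma\downarrow0$.

**Definition 3.5** (admissible profile). Let $\vartheta\in(0,1)$. A profile $\mu$, which may depend on $N$, is *$\vartheta$-admissible* if the following hold with constants independent of $N$. First, $\sum\mu_\nu\le2$ and $\mu_\nu\le C\lambda_\nu^c$. Second, for every $\delta>0$,

$$n_\mu(\tau)\le C_\delta\tau^{-\vartheta-\delta}\ \text{ for }\tau>0,\qquad n_\mu(\tau)\ge\tau^{-\vartheta+\delta}\ \text{ for }\tau\le N^{-3/4},\ N\ge C_\delta.$$

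**Proposition 3.6** (learning curve). *If $\mu$ is $\vartheta$-admissible, then as $N\to\infty$,*

$$\ell_{N+1}(\mu)\sim\ell_N(\mu)\sim S_\mu\Bigl(\frac{\gamma^2+\ell_N(\mu)}N\Bigr).\tag{3.5}$$

*The convergence is uniform over profiles with the same admissibility constants and, in model (P), over $\gamma\in[0,1]$.*

These results explain the formula (1.1). In (3.5), the unlearned part of the signal acts as additional noise, and the data resolve coefficient variances down to $\tau=(\gamma^2+\varepsilon)/N$. By Theorem 3.4, all output modes are equally hard to learn, so the FF risk is about $S_0(\tau)$. The EE learner sees mode $k$ with weight $w_k$, so its risk is about

$$\sum_kw_kS_0(\tau/w_k)\approx S_0(\tau)\sum_kw_k^\theta.$$

Equating the two risks gives (1.1).

## 4. Conclusion

This paper determines how many end-to-end samples one full field replaces for nonlinear translation-equivariant operators. The answer is an exponential Rényi entropy of the QoI. It gives a mechanism by which the algebraic gap of the linear theory becomes a constant factor in nonlinear problems.

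Several questions remain open. The theorems require equivariance and a linear QoI, so they do not apply literally to the PDE experiments in [13]. They give no rate of convergence to the limit. Exact data with Gaussian inputs are not covered, nor are deep Fourier neural operators or activations such as ReLU that violate (A2).

## Appendix A. Proof of the Weyl law

We show that a typical index contains many large frequencies. Dilating and randomly perturbing these frequencies then transports indices between eigenvalue levels and between output modes.

Throughout, $t$ is large,

$$\mathcal I_k(t)=\{\nu:k(\nu)=k,\ \lambda_\nu\ge e^{-t}\},\qquad m_*=\lceil t^{2/\beta}\rceil .$$

By (A2), $\sum_{m>m_*}\kappa_m\le e^{-ct^2}$. In particular, $|\nu|\le m_*$ on $\mathcal I_k(t)$. We use Young's inequality on $\mathbb Z^d$ in the form

$$\|g_1*\dots*g_h\|_\infty\le\prod_i\|g_i\|_{p_i}\qquad\text{if }p_i\in[1,\infty]\text{ and }\sum_i1/p_i\ge h-1.$$

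### A.1. Supporting estimates

Stirling's formula gives, for every multiset $a$ of size $m$,

$$\frac{m!\,b^a}{a!}\le3\sqrt{m+1}\prod_j\mathbb P\{\mathrm{Poi}(mb_j)=a_j\}.\tag{A.1}$$

For $p\in(0,1)$, the sum $\sum_n\mathbb P\{\mathrm{Poi}(x)=n\}^p$ is $1+O(x^p)$ for $x\le1$ and $O(x)$ for $x\ge1$. It is therefore at most $\exp(C_px^p)$.

Let $P_m^L(\eta)$ be the probability that a word of length $m$ produces $\eta$ and has all letters of modulus at most $L$. Subadditivity of $x\mapsto x^p$ and (A.1) yield

$$\sum_\eta P_m^L(\eta)^p\le3\sqrt{m+1}\,\exp\Bigl(C_pm^p\sum_{|j|\le L}b_j^p\Bigr).\tag{A.2}$$

Taking $L=\infty$ shows that

$$\sum_\nu\lambda_\nu^p<\infty\qquad\text{for }p\in(\theta_\infty,\beta).\tag{A.3}$$

Given $L$, split $\nu$ into its *low* part $\eta$, with entries of modulus at most $L$, and its *high* part $\zeta$. Put $h=|\zeta|$ and

$$\Omega(\eta,h)=\sum_{h\le m\le m_*}\kappa_m\frac{m!}{(m-h)!}P^L_{m-h}(\eta).$$

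**Lemma A.1** (factorization). *Uniformly in $L\ge m_*^7$ and in $\nu$,*

$$\Omega(\eta,h)\,b^\zeta/\zeta!\le\lambda_\nu\le(1+o(1))\,\Omega(\eta,h)\,b^\zeta+e^{-ct^2}.$$

*Proof.* Words of length at most $m_*$ whose high letters are exactly $\zeta$ contribute the left side. In model (P), a word may also contain $a$ canceling pairs of high letters. At length $m$, such words contribute to $P_m(\nu)$ at most

$$\frac{m!}{(m-h-2a)!}\,b^\zeta\Bigl(\sum_{|j|>L}b_j^2\Bigr)^aP^L_{m-h-2a}(\eta).$$

Appending a fixed low pair $\{j_0,-j_0\}$ shows that $P^L_{n+2}(\eta)\ge b_{j_0}^2P^L_n(\eta)$. Hence the display is at most its value at $a=0$ times $(Cm_*^2/L)^a$. Sum over $a$ and $m\le m_*$. Longer words contribute at most $e^{-ct^2}$. ∎

**Lemma A.2** (typical indices have many large entries). *Let $H=M$ if $M<\infty$, and let $H\ge3$ be arbitrary otherwise. For every $B>0$ there is $c>0$ such that, for large $t$ and all $k$, at most $e^{(\theta-c)t}$ elements of $\mathcal I_k(t)$ have fewer than $H$ entries of modulus above $t^B$. On the other hand, $\#\mathcal I_0(t)\ge e^{\theta t-o(t)}$.*

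*Proof.* Increase $B$ so that $L=t^B\ge m_*^7$. Choose $p$ with

$$\theta_\infty\Bigl(1-\frac1{H-1}\Bigr)<p<\theta .$$

For $h<H$, Young's inequality shows that the $h$-fold convolution of $(b_j^p)$ is bounded. Given $k$ and $\eta$, the sum of the high entries is fixed. By Lemma A.1 and Markov's inequality (Rankin's trick), the number in question is at most

$$Ce^{pt}\sum_{h<H}\sum_\eta\Omega(\eta,h)^p.$$

If $M<\infty$, the double sum is $O(L^{dM})$. If $M=\infty$, put $Z=t^{B(d-2\alpha p)}$. By (A.2), the double sum is at most

$$C\sum_m(m+1)^{H+1}\exp(-cm^\beta+CZm^p)\le\exp\bigl(CZ^{\beta/(\beta-p)}\bigr).$$

This is $e^{o(t)}$ when $p$ is close enough to $\theta=d/(2\alpha)$. The first claim follows.

For the second, fix $m\ge3$ with $\kappa_m>0$. Choose $m-1$ entries in $[K,2K]^d$ and let the last entry be minus their sum. No two entries are opposite. This gives at least $cK^{d(m-1)}$ indices with $k(\nu)=0$ and $\lambda_\nu\ge cK^{-2\alpha m}$. Take $m=M$, or take $m$ arbitrarily large if $M=\infty$. ∎

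### A.2. Transport of indices

**Lemma A.3** (transport). *Fix $s\in\mathbb R$, $A>0$, and $\delta\in(0,1)$. There is $c>0$ such that, for large $t$ and all $|k|,|k'|\le t^A$,*

$$\#\mathcal I_{k'}(t+s+\delta)\ge(1-\delta)e^{\theta s}\,\#\mathcal I_k(t)-e^{(\theta-c)t}.$$

*Proof.* Let $H=M$ if $M<\infty$. Otherwise choose $H\ge3$ with $|s|/H\le\delta/4$.

**Step 1: choice of the cutoff.** Put $\sigma=1+|s|/(2\alpha)$. Call $\nu$ *separated* if each of its $h$ high entries has modulus above $Le^{\sigma/h}$. Order the entries of $\nu$ as $|j_1|\ge|j_2|\ge\cdots$. Separation can fail only if

$$\log L\in\bigcup_{h\le|\nu|}\bigl[\log|j_h|-\sigma/h,\ \log|j_h|\bigr].$$

This set has measure at most $\sigma(1+\log m_*)=O(\log t)$. Average over $\log L\in[7\log m_*,B_1\log t]$ with a large constant $B_1$. For some $L$ in this range, at least a fraction $1-\delta/4$ of $\mathcal I_k(t)$ is separated. Fix this $L$.

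Put $U=t(t^A+m_*t^{B_1})$ and choose $B$ with $t^B\ge tm_*U$. Call $\nu\in\mathcal I_k(t)$ *good* if it is separated and has at least $H$ entries of modulus above $t^B$. By Lemma A.2, the number of good indices is at least

$$(1-\delta/4)\,\#\mathcal I_k(t)-e^{(\theta-c)t}.\tag{A.4}$$

**Step 2: a random map.** Let $\nu$ be good, with low part $\eta$ and high entries $x_1,\dots,x_h$. Put $\rho=e^{s/(2\alpha h)}$ and $W=m_*^4$. Choose an *anchor* $i_0$ with probability $|x_{i_0}|/\sum_l|x_l|$. For $i\ne i_0$, choose $y_i$ independently and uniformly among the $W^d$ lattice points of $\rho x_i+[0,W)^d$. Set

$$y_{i_0}=k'-k(\eta)-\sum_{i\ne i_0}y_i,\qquad\nu'=\eta\cup\{y_1,\dots,y_h\}.$$

Call the outcome *successful* if $|x_{i_0}|\ge U$ and $y_i\ne\pm y_l$ for all $i\ne l$.

The first condition fails with probability at most $m_*U/t^B\le1/t$. Since $h\ge3$, each relation $y_i=\pm y_l$ is a nontrivial linear equation in the free variables, so it has probability at most $W^{-d}$. Hence success has probability $1-o(1)$.

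**Step 3: the image.** Consider a successful outcome. For $i\ne i_0$, separation gives $\rho|x_i|\ge L+L/m_*$. Therefore $|y_i|>L$ and $|y_i|=\rho|x_i|(1+O(W/L))$. For the anchor,

$$|y_{i_0}-\rho x_{i_0}|\le C(t^A+m_*L)\le C|x_{i_0}|/t.$$

Thus $\nu'$ is a valid index with low part $\eta$ and $h$ distinct high entries. Since $hW/L\to0$, (A1) gives

$$\prod_ib_{y_i}=(1+o(1))\,e^{-s}\prod_ib_{x_i}.$$

Lemma A.1 now shows that $\nu'\in\mathcal I_{k'}(t+s+\delta)$.

**Step 4: the mass at one image.** Give each good $\nu$ unit mass. Fix a successful image $\nu'$ and label its high entries $y_1,\dots,y_h$. The image determines $\eta$, $h$, and $\rho$.

An outcome leading to $\nu'$ specifies an anchor $i_0$ and a tuple $x$, where $x_i$ is the entry moved to $y_i$. Each pair $(i_0,x)$ corresponds to at most $x!$ outcomes, where $x!$ is the factorial of the underlying multiset. By Step 3, each such outcome has probability

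$$(1+o(1))\,\frac{|y_{i_0}|}{\sum_l|y_l|}\,W^{-d(h-1)}.$$

For $i\ne i_0$, the entry $x_i$ lies in a cube with $(W/\rho)^d(1+O(1/W))$ lattice points. The entry $x_{i_0}$ is then determined by $k(\nu)=k$.

Let the free entries be independent and uniform in these cubes, and let $x'$ be their multiset. Revealing them one at a time gives

$$\mathbb E[x'!]\le(1+Ch/W)^h=1+O(h^2/W).$$

The event $E$ that $x_{i_0}$ equals another entry has probability $O(h/W)$. Moreover,

$$x!\le x'!\,(1+h\mathbb 1_E)\le x'!+h(\mathbb 1_E+x'!-1).$$

Hence $\mathbb E[x!]=1+O(h^3/W)=1+o(1)$. Summing over $x$ and $i_0$, the mass at $\nu'$ is at most

$$(1+o(1))\rho^{-d(h-1)}=(1+o(1))e^{-\theta_\infty s(1-1/h)}\le(1+o(1))e^{-\theta s+\delta/4}.$$

The last step uses $h=M$ if $M<\infty$, and $h\ge H$ otherwise. The total successful mass is at least $1-o(1)$ times (A.4). Dividing by the last display and decreasing $c$ proves the lemma. ∎

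### A.3. Proof of Theorem 3.4

Apply Lemma A.3 from frequency $0$ to frequency $k$ with shift $s-\delta$. Apply it also from $k$ to $0$, at level $t+s$, with shift $-s-\delta$. The additive errors are $o(\#\mathcal I_0(t))$ by Lemma A.2. Letting $\delta\to0$ gives

$$\#\mathcal I_k(t+s)/\#\mathcal I_0(t)\to e^{\theta s}\qquad\text{uniformly for }|k|\le t^A,\tag{A.5}$$

for every $A$. This proves (3.2).

For arbitrary $k$, take $\nu\in\mathcal I_k(t)$ with $|\nu|\ge3$. Let $j$ be an entry of largest modulus, so that $|k|\le m_*|j|$. Some other entry $j'$ satisfies $j+j'\ne k$. Otherwise all other entries would equal $k-j$ and would also sum to $k-j$, which would force them to vanish.

Choose $e\in\mathbb Z^d$ with $|e|\le2m_*$ such that $j-k+e$ and $j'-e$ are nonzero and not opposite to any remaining entry. They are not opposite to each other either. Substituting them for $j$ and $j'$ gives a valid index $\nu'$ with $k(\nu')=0$. The map $\nu\mapsto\nu'$ is at most $t^C$-to-one.

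Make the same substitution in a word of length $m\le m_*$ that produces $\nu$. By (A1), its probability decreases by at most a factor $t^C$. At most $m^2$ such words have the same image. Hence $\lambda_{\nu'}\ge t^{-C}e^{-t}$. Lemma A.2 bounds the number of indices with $|\nu|\le2$, so

$$\#\mathcal I_k(t)\le t^C\,\#\mathcal I_0(t+C\log t)+e^{(\theta-c)t}\le t^{C'}\,\#\mathcal I_0(t),$$

where the last step iterates (A.5). Use this bound for $|k|>t^{C'/\delta}$ and (A.5) for the other $k$. This proves (3.3) for small $\tau$. Monotonicity gives the remaining range. ∎

## Appendix B. Proof of the learning curve formula

### B.1. Hypercontractivity

**Lemma B.1** (hypercontractivity). *For every even $p\ge4$ and $\delta>0$, and all coefficients $a_\nu$ in a Hilbert space,*

$$\Bigl\|\sum_{\lambda_\nu>0}a_\nu\chi_\nu\Bigr\|_{L^p}^2\le C_{p,\delta}\sum_{\lambda_\nu>0}\lambda_\nu^{-\delta}\|a_\nu\|^2.$$

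*Consequently, the same holds with any admissible $\mu$ in place of $\lambda$.*

*Proof.* Minkowski's inequality reduces the claim to scalar coefficients. In model (G), Nelson's inequality [14] bounds the left side by $\sum(p-1)^{|\nu|}|a_\nu|^2$. This suffices because $\lambda_\nu\le\kappa_{|\nu|}$ and $\kappa$ is entire.

In model (P), let $g=a+g_0$ be a function on the circle, where $g_0$ has mean zero. The terms linear in $g_0$ vanish in the expansion of $\mathbb E|g|^p$, which gives

$$\|g\|_p^2\le|a|^2+2^p\|g_0\|_\infty^2\le\sum_nD(|n|)\,|\hat g_n|^2,$$

where $D(0)=1$ and $D(n)=2^{p+2}n^2$ for $n\ge1$. By Minkowski's inequality this bound tensorizes, with weight $D_\nu=\prod_jD(\nu_j)$.

Fix $p'\in(\theta_\infty,\beta)$. The moment $\mathbb E\,D(\mathrm{Poi}(x))^{1/\delta}$ is $1+O(x)$ for $x\le1$ and grows polynomially, so it is at most $\exp(Cx^{p'})$. Canceling letters can only decrease $D_\nu$. Thus (A.1) and (A2) give

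$$\sum_\nu\lambda_\nu D_\nu^{1/\delta}\le\sum_m3\kappa_m\sqrt{m+1}\,\exp\Bigl(Cm^{p'}\sum_jb_j^{p'}\Bigr)<\infty .$$

Hence $D_\nu\le C\lambda_\nu^{-\delta}$. ∎

### B.2. Proof of Proposition 3.6 for random phases

It suffices to prove bounds that are uniform over $\gamma\in(0,1]$ and then let $\gamma\downarrow0$. We drop $\mu$ from the notation and work on its support. Put $\phi_i=\phi(u_i)$ and

$$\Lambda=\operatorname{diag}(\mu)=\mathbb E\phi\phi^*,\qquad R_n=\Bigl(I+\gamma^{-2}\sum_{i\le n}\phi_i\phi_i^*\Bigr)^{-1},\qquad A_n=\Lambda^{1/2}R_n\Lambda^{1/2}.$$

Then $v_n(u)=\phi(u)^*R_n\phi(u)\le2$ and $\ell_n=\mathbb E\operatorname{tr}A_n$. Define the scales

$$\tau_*=\gamma^2/N+N^{-1/\vartheta},\qquad\ell_*=\tau_*^{1-\vartheta}\le N\tau_* .$$

Write $X\prec Y$ if, for every $\delta>0$, the bound $X\le N^\delta Y$ fails with probability smaller than every negative power of $N$. Such exceptional events are negligible in expectations of bounded variables.

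**Step 1: a priori bounds.** We claim that, for $n\in\{N-1,N\}$ and a fresh input $u$,

$$\operatorname{tr}A_n\prec\ell_*,\qquad\operatorname{tr}A_n^2\prec\tau_*\ell_*,\qquad N\tau_*\prec\gamma^2+v_n(u).\tag{B.1}$$

Fix a small $\delta>0$. Let $\tau_1=N^\delta\tau_*$ and $\psi_i=(\Lambda+\tau_1)^{-1/2}\phi_i$. By (3.1) and admissibility,

$$\|\psi_i\|^2=U:=S(\tau_1)/\tau_1\le N^{1-\delta\vartheta/2},\qquad\tfrac12\le\|\mathbb E\psi\psi^*\|\le1.$$

The intrinsic-dimension Bernstein inequality [23, Chapter 7], which extends to $\ell^2$ by truncation, gives

$$\mathbb P\Bigl\{\Bigl\|\frac1n\sum_i\psi_i\psi_i^*-\mathbb E\psi\psi^*\Bigr\|>\frac12\Bigr\}\le CUe^{-cn/U}.$$

Off this event, $n^{-1}\sum\phi_i\phi_i^*+\tau_1\succeq(\Lambda+\tau_1)/2$. Since $\gamma^2\le n\tau_1$, it follows that $A_n\preceq2\tau_1\Lambda(\Lambda+\tau_1)^{-1}$. This proves the first two bounds.

For the third, let $\tau_2=N^{-\delta-1/\vartheta}$, and let $\Pi$ project onto the coordinates with $\mu_\nu\le\tau_2$. The number $Q=\|\Pi\phi(u)\|^2$ does not depend on $u$. Counting the $\mu_\nu$ between $\tau_2$ and a slightly higher power of $\tau_2$ gives $Q\ge\tau_2^{1-\vartheta+o(1)}$.

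Let $P$ project onto the span of $\Pi\phi_1,\dots,\Pi\phi_n$. By (3.4), $v_n(u)\ge Q-\|P\Pi\phi(u)\|^2$. Conditionally on the training inputs, Lemma B.1 with a sufficiently small $\delta'$ gives

$$\|P\Pi\phi\|_{L^p}^2\le C\tau_2^{1-\delta'}\operatorname{tr}P\le CN^{-\delta\vartheta/2}Q$$

for every even $p\ge4$. Markov's inequality shows that $v_n(u)\ge Q/2$ off an exceptional event. Thus $N^{1-1/\vartheta}\prec v_n(u)$, which completes the proof of (B.1).

**Step 2: concentration of the posterior variance.** Let $c_n(u,u')=\phi(u)^*R_n\phi(u')$. A rank-one update gives

$$\Delta_n:=v_n(u)-v_{n+1}(u)=\frac{|c_n(u,u_{n+1})|^2}{\gamma^2+v_n(u_{n+1})}.$$

Apply Lemma B.1 in each variable, and then Hölder's inequality with $|(A_n)_{\nu\nu'}|^2\le\mu_\nu\mu_{\nu'}$. For $\delta'<\delta(1-\vartheta)$,

$$\|c_n\|_{L^4}^2\le C\sum_{\nu,\nu'}|(A_n)_{\nu\nu'}|^2(\mu_\nu\mu_{\nu'})^{-\delta'}\le C(\operatorname{tr}A_n^2)^{1-\delta}\Bigl(\sum_\nu\mu_\nu^{1-\delta'/\delta}\Bigr)^{2\delta},$$

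and the last sum is bounded. Hence $\|c_n\|_{L^4}^2\prec\tau_*\ell_*$, and (B.1) yields $\mathbb E\Delta_n^2\prec\ell_*^2/N^2$.

The variables $v_N(u)$ and $\Delta_n$ depend only on the ratios of the phases of the $u_i$ to those of $u$. Their laws therefore do not depend on $u$. The Efron–Stein inequality gives

$$\mathbb E(v_N(u)-\ell_N)^2\le N\,\mathbb E\Delta_{N-1}^2\prec\ell_*^2/N,\qquad0\le\ell_N-\ell_{N+1}\prec\ell_*/N.\tag{B.2}$$

**Step 3: the self-consistent equation.** Put $\tau=(\gamma^2+\ell_N)/(N+1)$ and $G=\tau\Lambda(\Lambda+\tau)^{-1}$. Take $N+1$ samples, and let $R^{(i)}$ be the resolvent that omits sample $i$. Define $X_i=\phi_i^*GR^{(i)}\phi_i$ and $V_i=\phi_i^*R^{(i)}\phi_i$. The Sherman–Morrison formula gives

$$S(\tau)-\operatorname{tr}(GR_{N+1})=\sum_{i=1}^{N+1}\frac{X_i}{\gamma^2+V_i}.\tag{B.3}$$

We replace each $V_i$ by $\ell_N$. Both the left side and the modified right side are bounded by $2$. We may therefore restrict to the event $E$ that $\gamma^2+V_i\ge N^{1-\delta}\tau_*$ for all $i$. Observe that

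$$|X_i|^2\le V_i\,\phi_i^*GR^{(i)}G\phi_i,\qquad\mathbb E\,\phi_i^*GR^{(i)}G\phi_i=\mathbb E\operatorname{tr}(G^2A_N)\le\tau^2\ell_N.$$

By Cauchy–Schwarz, the expected replacement error on $E$ is at most

$$\frac1\tau\,\mathbb E\Bigl[\frac{|X_1|\,|V_1-\ell_N|}{\gamma^2+V_1}\mathbb 1_E\Bigr]\le\ell_N^{1/2}\Bigl(\frac{\mathbb E(V_1-\ell_N)^2}{N^{1-\delta}\tau_*}\Bigr)^{1/2}.$$

Since $\delta$ is arbitrary, (B.1) and (B.2) show that the total error is $\prec N^{-1/2}\ell_*$. Up to this error, the expectation of (B.3) reads

$$S(\tau)=\sum_\nu\Bigl[\frac\tau{\mu_\nu+\tau}\,\mathbb E(A_{N+1})_{\nu\nu}+\frac{\mu_\nu}{\mu_\nu+\tau}\,\mathbb E(A_N)_{\nu\nu}\Bigr].$$

The right side lies between $\ell_{N+1}$ and $\ell_N$. By (B.1), $\tau_*\prec\tau$, so $\ell_*\prec\tau\,n_\mu(\tau)\le2S(\tau)$. Together with (B.2), this gives $\ell_{N+1}\sim\ell_N\sim S(\tau)$. Finally, $S$ is increasing and $S(\tau)/\tau$ is decreasing, so $N+1$ may be replaced by $N$. ∎

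### B.3. Proof of Proposition 3.6 for Gaussian inputs

Keep the definitions of $\Lambda$, $R_n$, and $A_n$. Operator convexity of the inverse gives $\mathbb ER_n\succeq(I+n\Lambda/\gamma^2)^{-1}$. Hence $\ell_N\ge S(\gamma^2/N)$.

Let $T=\mathbb E_uv_N(u)=\operatorname{tr}A_N\le2$ and $T'=\mathbb E_u[\gamma^2v_N/(\gamma^2+v_N)]\le T$. The Sherman–Morrison formula and the same convexity give

$$\mathbb ET'=\frac{\gamma^2}{N+1}\,\mathbb E\operatorname{tr}(I-R_{N+1})\le S(\gamma^2/N).$$

Lemma B.1 and Hölder's inequality give $\mathbb E_uv_N^2\le CT^{3/2}$. By Cauchy–Schwarz,

$$T^2\le\gamma^{-2}T'\,\mathbb E_u[v_N(\gamma^2+v_N)],\qquad\text{so}\qquad T\le T'(1+C_\gamma T^{1/2}).$$

This yields both $\ell_N\le C_\gamma S(\gamma^2/N)$ and $\ell_N\le S(\gamma^2/N)+C_\gamma\mathbb ET^{3/2}$.

The variable $T$ is at most the corresponding variable for either of two disjoint halves of the sample. By independence, $\mathbb ET^2\le\ell_{\lfloor N/2\rfloor}^2$. Hence $\mathbb ET^{3/2}=O(S(\gamma^2/N)^{3/2})$, and $\ell_N\sim S(\gamma^2/N)\to0$. Since $\gamma>0$ is fixed, this implies (3.5). ∎

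## Appendix C. Proofs of the main results

### C.1. Reduction to scalar problems

The EE data are noisy values of a real Gaussian series with profile $\mu^q_\nu=w_{k(\nu)}\lambda_\nu$. The $k$-th Fourier coefficient of $Y_i$ is a noisy value of $\sum_{k(\nu)=k}f_\nu\chi_\nu$. In both cases the noise variance is $\gamma^2$.

The problems for different $k$ are independent, apart from the conjugation $k\mapsto-k$, and they are circular for $k\ne0$. Their posterior errors are therefore uncorrelated, and the Bayes risks are

$$\mathcal R_N^{\rm EE}=\ell_N(\mu^q),\qquad\mathcal R_N^{\rm FF}=\sum_kw_k\,\ell_N(\lambda^k).\tag{C.1}$$

If $n_\mu\sim a\,n_0$ as $\tau\to0$, then (3.1), (3.2), and Potter's bound give

$$S_\mu(\tau)\sim a\,\tau\,n_0(\tau)\int_0^\infty\frac{x^{-\theta}}{(1+x)^2}\,dx\sim a\,S_0(\tau).$$

In particular, $S_0$ is regularly varying with index $1-\theta$, and its inverse has index $1/(1-\theta)$ [3]. Define

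$$N_*(\varepsilon)=(\gamma^2+\varepsilon)/S_0^{-1}(\varepsilon).$$

Say that a $\theta$-admissible profile has *size* $a$ if $S_\mu/S_0\to a$ uniformly on $(0,3/N]$ as $N\to\infty$. In model (P), all limits below are uniform in $\gamma$.

**Lemma C.1** (comparison). *Let $\mu$ have size $a\in(0,\infty)$.*

1. *Suppose that $\mu$ does not depend on $N$. Any nonincreasing sequence of risks $\mathcal R_N\sim\ell_N(\mu)$ has sample size $N(\varepsilon)\sim a^{1/(1-\theta)}N_*(\varepsilon)$.*
2. *Suppose that $\mu'$ is $\theta$-admissible and $S_{\mu'}\le KS_\mu$ on $(0,3/N]$, with $K\ge1$. Then $\ell_N(\mu')\le(1+o(1))K^{2/\theta}\ell_N(\mu)$, uniformly over $K$ and over $\mu'$ with the same admissibility constants.*

*Proof.* Put $\tau=(\gamma^2+\ell_N(\mu))/N\le3/N$. Proposition 3.6 gives $\ell_N(\mu)\sim aS_0(\tau)$. Inverting yields $N\sim a^{1/(1-\theta)}N_*(\ell_N(\mu))$. The risks are positive even at $\gamma=0$, so $N(\varepsilon)\to\infty$. Since $\mathcal R_{N-1}\sim\mathcal R_N$, we have $\mathcal R_{N(\varepsilon)}\sim\varepsilon$. This proves the first claim.

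For the second, suppose that $x=\ell_N(\mu')/\ell_N(\mu)\ge1$. Then $\tau'=(\gamma^2+\ell_N(\mu'))/N$ lies in $[\tau,x\tau]$. Proposition 3.6 and Potter's bound give

$$x\le(1+o(1))K\,\frac{S_0(\tau')}{S_0(\tau)}\le(1+o(1))K\,x^{1-\theta/2}.\qquad∎$$

### C.2. Proof of Theorem 3.1 for Bayes risk

Each $\lambda^k$ has size one by (3.2). Lemma C.1(2), applied in both directions, gives $\ell_N(\lambda^k)\sim\ell_N(\lambda^0)$.

By (3.3), the profiles $\lambda^k+\lambda^0$ are uniformly $\theta$-admissible and satisfy $S_{\lambda^k+\lambda^0}\le C(1+|k|)^{s_0\theta}S_0$. Hence, for large $N$ and all $k$,

$$\ell_N(\lambda^k)\le\ell_N(\lambda^k+\lambda^0)\le C(1+|k|)^{2s_0}\ell_N(\lambda^0).\tag{C.2}$$

By (A3) and dominated convergence in (C.1), $\mathcal R^{\rm FF}_N\sim\ell_N(\lambda^0)$. Therefore

$$N_{\rm FF}(\varepsilon)\sim N_*(\varepsilon).\tag{C.3}$$

Next, $n_{\mu^q}(\tau)=\sum_{w_k>0}n_k(\tau/w_k)$. After division by $n_0(\tau)$, the $k$-th term tends to $w_k^\theta$. By (3.3), Potter's bound, and (A3), it is at most

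$$C(1+|k|)^\delta w_k^{\theta-\delta}\le Cw_k^{\theta-\delta-\delta/(2s_0)}.$$

Under the first hypothesis of the theorem, this is summable for small $\delta$. Thus $\mu^q$ has size $a=\sum_kw_k^\theta$, and $N_{\rm EE}\sim a^{1/(1-\theta)}N_*$.

In general, let $\mu^{q,B}\le\mu^q$ be the restriction to a finite symmetric set $B$ of output frequencies. This profile has size $a_B=\sum_{k\in B}w_k^\theta$, so

$$\liminf_{\varepsilon\to0}N_{\rm EE}(\varepsilon)/N_*(\varepsilon)\ge a_B^{1/(1-\theta)}.$$

Letting $B\uparrow\mathbb Z^d$ settles the infinite case. ∎

### C.3. Proof of Theorem 3.1 for minimax risk

We work in model (P) and compare the minimax risks with the Bayes risks.

**Upper bounds.** Consider a scalar target $\sum g_\nu\chi_\nu$. Take estimators $\sum_ia_iy_i$ whose weights are bounded functions of the phase ratios between the training inputs and $u$. These ratios are independent of $u$, so the risk equals

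$$\sum_\nu|g_\nu|^2\,\mathbb E\Bigl|1-\sum_ia_i\frac{\chi_\nu(u_i)}{\chi_\nu(u)}\Bigr|^2+\gamma^2\,\mathbb E|a|^2 .$$

This expression is convex in $a$, and it is affine and $\ell^1$-continuous in $|g|^2$. Its infimum over $a$ is $\ell_N(|g|^2)$.

The profiles $x=|f|^2$ allowed by (2.2) form a convex compact subset of $\ell^1$. Fan's minimax theorem [10] permits exchanging the infimum over $a$ with the maximum over such a set. Hence the minimax risks are at most

$$\max_x\ell_N(wx)\quad\text{for EE},\qquad\sum_kw_k\max_x\ell_N(x^k)\quad\text{for FF}.$$

Here $(wx)_\nu=w_{k(\nu)}x_\nu$, and $x^k$ is the restriction of $x$ to frequency $k$. For FF we estimate each mode separately. The resulting errors are orthogonal because they involve different characters and uncorrelated noises.

Let $\varphi(y)=y\tau/(y+\tau)$. For $h\in[0,1]$ and $\omega>0$, concavity gives

$$\varphi(\omega(x_\nu+h\lambda_\nu))\le(1+h)\varphi(\omega\lambda_\nu)+\omega\varphi'(\omega\lambda_\nu)(x_\nu-\lambda_\nu).$$

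The decreasing function $\lambda\mapsto\varphi'(\omega\lambda)$ is a positive mixture of indicators $\mathbb 1_{\lambda\le\tau'}$. By (2.2), the last term has nonpositive sum at each output frequency. Therefore

$$S_{wx+h\mu^q}\le(1+h)S_{\mu^q},\qquad S_{x^k+h\lambda^k}\le(1+h)S_k .$$

Also $x_\nu\le C\lambda_\nu^c$, by (2.2) and (A.3). Since $n_\mu(\tau)\le2S_\mu(\tau)/\tau$, the profiles $x^k+h\lambda^k$ are $\theta$-admissible uniformly in $x$, for fixed $k$ and $h>0$. So are the profiles $wx+h\mu^q$ in the finite case.

Apply Lemma C.1(2) and let $h\downarrow0$. The bound (C.2) holds with $x^k$ in place of $\lambda^k$ by the same proof, which justifies summation over $k$. Thus the minimax risk is at most $1+o(1)$ times the Bayes risk, for FF and for EE in the finite case.

**Lower bounds.** Fix $h\in(0,1)$ and a finite symmetric set $B$ with $a_B>0$. Use the Gaussian prior with variances

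$$\tilde\lambda_\nu=(1-h)\lambda_\nu\,\mathbb 1\{k(\nu)\in B,\ \lambda_\nu\le N^{-1/2}\}.$$

It suffices to check (2.2) for $k\in B$ at the thresholds $\tau=\lambda_\nu\le N^{-1/2}$. There the right side of (2.2) is $\tau^{1-\theta+o(1)}$. By Bernstein's inequality for weighted chi-square sums, each constraint fails with probability at most $\exp(-\tau^{-\theta/2})$ for large $N$. A union bound shows that $\mathbb P\{\Psi\notin\mathcal C\}$ is smaller than every negative power of $N$.

PtO maps from $\mathcal C$ have $L^2$ norm at most one, so estimators may be projected onto the unit ball. By Cauchy–Schwarz, the event $\Psi\notin\mathcal C$ then contributes negligibly. The minimax risks are therefore at least $1-o(1)$ times the Bayes risks for $\tilde\lambda$.

The cutoff at $N^{-1/2}$ changes the functions $S$ by at most $\tau\sum_{k\in B}n_k(N^{-1/2})$. This is $o(S_0(\tau))$ uniformly for $\tau\le3/N$. Thus $\tilde\lambda^k$ has size $(1-h)^\theta$ for $k\in B$, and $w\tilde\lambda$ has size $(1-h)^\theta a_B$. Apply Lemma C.1(2) and let $h\downarrow0$. The minimax risks are at least

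$$(1-o(1))\,\ell_N(\mu^{q,B})\quad\text{for EE},\qquad(1-o(1))\,\ell_N(\lambda^0)\sum_{k\in B}w_k\quad\text{for FF}.$$

In the finite case, Lemma C.1(2) also gives $\ell_N(\mu^q)\le(1+o(1))(a/a_B)^{2/\theta}\ell_N(\mu^{q,B})$. Letting $B\uparrow\mathbb Z^d$ shows that the minimax and Bayes risks are asymptotically equal, for FF and for EE in the finite case. Lemma C.1(1) gives the limit. In the infinite case, the EE lower bound for every $B$ gives divergence, as in Subsection C.2. ∎

### C.4. Proof of Theorem 3.2

The FF claim follows from (C.3). By Proposition 3.6, the EE claim follows once $n_{\mu^q}(\tau)=\tau^{-\theta_{\rm EE}+o(1)}$. Any single frequency with $w_k>0$ gives $n_{\mu^q}(\tau)\ge\tau^{-\theta+o(1)}$. If $M=\infty$, the matching upper bound follows from $\mu^q\le\lambda$ and (A.3).

Let $M<\infty$ and put $\varrho=2r+d$. If $\varrho\theta>d$, then $\mu^q$ has finite size by Subsection C.2, and $\theta_{\rm EE}=\theta$. Suppose instead that $\varrho\theta\le d$, so that $\theta_{\rm EE}=dM/(2\alpha M+\varrho)$.

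Choosing all $M$ entries in $[K,2K]^d$ gives at least $cK^{dM}$ indices with $\mu^q_\nu\ge cK^{-2\alpha M-\varrho}$. This proves the lower bound on $n_{\mu^q}$.

For the upper bound, take $p\in(\theta_{\rm EE},\theta_\infty)$. Subadditivity over words gives

$$\sum_\nu(\mu_\nu^q)^p\le\sum_{m\le M}\bigl((b^p)^{*m}*w^p\bigr)(0),$$

where the $p$-th powers are entrywise. The definition of $\theta_{\rm EE}$ and the condition $\varrho\theta\le d$ give

$$M(1-\theta_{\rm EE}/\theta_\infty)=\varrho\theta_{\rm EE}/d\le1.$$

Hence $mp/\theta_\infty+\min(1,\varrho p/d)>m$ for all $m\le M$. Now $b^p\in\ell^{p_1}$ whenever $1/p_1<p/\theta_\infty$, and $w^p\in\ell^{p_2}$ whenever $1/p_2<\varrho p/d$. Young's inequality therefore shows that every convolution above is finite. Thus $n_{\mu^q}(\tau)\le C_p\tau^{-p}$, which completes the proof. ∎
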